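# Decidability Dichotomies for Description Logics with Union-Closed or Edge-Monotone Role Axioms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which universal role axioms preserve decidability when they may be applied to arbitrary roles. The base logics extend $\mathcal{ALCHI}$ with $\mathsf{Self}$ and with number restrictions, safe Boolean roles, or both. Fix a finite set of axioms preserved under disjoint unions. Satisfiability is then ExpTime-complete if every axiom is preserved under a form of unravelling, and undecidable otherwise. The forest model property is therefore necessary for decidability. Without assertions a weaker criterion applies, which for $\mathcal{ALCHIQ}b$ also characterizes Craig interpolation. With nominals, we classify the axioms preserved under deletion of edges. For query entailment with nominals and Boolean roles, we classify all Horn clauses. In particular, conjunctive query entailment is decidable for $\mathcal{ALCHOIQ}b$ with keys. All of the criteria are decidable.

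## 1. Introduction

Lyon and Karge [1] gave a uniform way to equip description logics (DLs) with sequent systems. Their framework admits *role relational axioms (RRAs)*, which assert of some roles a property defined by an arbitrary universal clause. They named decision procedures and interpolation as intended applications, and later obtained concept interpolation for $\mathcal{RIQ}$ [2]. The generality of the framework raises a basic question: for which RRAs does a decision procedure exist at all?

Earlier answers concern particular axioms or syntactic families. Transitivity causes undecidability when combined freely with number restrictions [3, 4] or Boolean role operators [5], and so do unrestricted role compositions [6]. Keys are harmless in the absence of nominals [7], while keys along paths need restrictions [8]. Graded modal logics with converse have been classified over the traditional frame classes [9]. For basic modal logic with one relation, every universal Horn condition gives a decidable logic [10]. For arbitrary universal conditions, however, Michaliszyn [11] recently showed that no algorithm separates the decidable modal logics from the undecidable ones.

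We show that expressive DLs do admit effective classifications. Our base logics have inverses, role inclusions and $\mathsf{Self}$, together with counting or Boolean roles. An RRA may be asserted of any roles, any number of times. We obtain three results for finite sets of role properties.

1. For properties preserved under disjoint unions, decidability, ExpTime-completeness and the forest model property coincide. Every RRA named in [1] is of this kind. Tree-like models are the standard explanation of decidability [12], and here they turn out to be necessary.
2. For the same properties and reasoning without assertions, decidability coincides with the tree model property. Over $\mathcal{ALCHIQ}b$ it also coincides with Craig interpolation.
3. With nominals, we classify the properties preserved under deletion of edges. For query entailment with Boolean roles, we also classify the equality-free properties, and hence all Horn clauses. The decidable side extends Rudolph and Glimm's theorem on $\mathcal{ALCHOIQ}b$ [13], for example to keys that apply to unnamed elements.

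Section 2 introduces the logics. Section 3 gives the criteria and the theorems, and Section 4 lists the cases that remain open. Full proofs are in the appendix.

## 2. Description Logics

### 2.1. Preliminaries and Base Logics

A *role* is a role name $r$ or its inverse $r^-$. The concepts of $\mathcal{ALCHI}$, which for us always includes $\mathsf{Self}$, are given by
$$P ::= C \mid \top \mid \bot \mid \neg P \mid P\sqcap P \mid P\sqcup P \mid \exists R.P \mid \forall R.P \mid \exists R.\mathsf{Self}.$$
A *TBox* is a finite set of inclusions $P\sqsubseteq Q$ and $R\sqsubseteq R'$. A *knowledge base (KB)* may also contain finitely many assertions $a:P$, $R(a,b)$, $\neg R(a,b)$, $a\approx b$ and $a\not\approx b$. We assume that every KB mentions an individual. The semantics is the usual one [1].

The letters $\mathcal N$, $\mathcal Q$ and $\mathcal O$ add unqualified number restrictions, qualified number restrictions and nominals. Numbers are written in unary. The letter $b$ admits *safe* Boolean combinations of roles in restrictions and role inclusions. A combination is safe if it is false of every pair that belongs to no role.

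Throughout, $\mathcal L$ is any one of
$$\mathcal{ALCHIN},\qquad \mathcal{ALCHIQ},\qquad \mathcal{ALCHI}b,\qquad \mathcal{ALCHIQ}b,$$
and $\mathcal{LO}$ is its extension with nominals. A *query* is a Boolean union of conjunctive queries.

We treat interpretations as relational structures. The *type* $\mathrm{tp}(x,y)$ is the set of roles containing $(x,y)$. For $x=y$ it also records the concept names true at $x$. Distinct elements with a nonempty type are *neighbours*, joined by an *edge*. All graph terminology refers to this undirected graph, so loops are not edges. To *delete* an edge is to make its type empty.

A *forest model* of a KB is a model whose unnamed elements form a forest, each tree of which is joined to the named elements by exactly one edge.

### 2.2. Extensions with Role Relational Axioms

**Definition 1 (Role Property).** A *role property* $\varphi(r_1,\dots,r_l)$ is a universal first-order sentence, possibly with equality, over the role names $r_1,\dots,r_l$. For a set $\Gamma$ of role properties, $\mathcal L(\Gamma)$ allows TBoxes to contain RRAs $\varphi(R_1,\dots,R_l)$, where $\varphi\in\Gamma$ and the $R_i$ are arbitrary roles. We define $\mathcal{LO}(\Gamma)$ likewise.

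The *descriptive definitions* of [1] specify the role properties that consist of one clause,
$$\forall\vec a\,(F_1\wedge\dots\wedge F_m\to G_1\vee\dots\vee G_k).$$

A sentence is *union-closed* if disjoint unions preserve it, and *edge-monotone* if deletion of edges preserves it. Reflexivity is union-closed. So is any clause whose body is connected and contains all its variables. A clause with only equalities in its head is edge-monotone. After eliminating equalities from the body, every Horn clause ($k\le1$) is therefore edge-monotone or equality-free.

For fixed finite $\Gamma$, our results on KB satisfiability also hold for validity of sequents. A KB $\mathcal K$ is unsatisfiable iff the sequent $\mathcal K\vdash\emptyset$ is valid. Conversely, one falsifies each formula of a consequent by describing a counterexample with fresh individuals. This gives at most exponentially many KBs of polynomial size.

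(NB. We use validity and do not rely on the completeness theorem of [1]. As printed there, the rule $(\sqsubseteq_l)$ needs $a:P$ itself in the antecedent, so the valid sequent $C\sqcap D\sqsubseteq E,\ a:C,\ a:D\vdash a:E$ is not derivable.)

## 3. Stable Role Properties

### 3.1. Unfoldings and Stability

A map $p:B\to A$ is *faithful* if it preserves each type $\mathrm{tp}(x,x)$ and sends every edge to an edge of the same type.

**Definition 2 (Unfolding).** Let $N\subseteq S\subseteq A$. A structure $B\supseteq S$ with a map $p:B\to A$ is an *unfolding of $A$ over $N$ with seed $S$* if:

- **(U1)** $A$ and $B$ induce the same structure on $S$, the map $p$ is the identity on $S$, and $p^{-1}(N)=N$;
- **(U2)** $p$ is faithful, and $\mathrm{tp}(x,z)=\mathrm{tp}(px,z)$ for all $x\in B$ and $z\in N$;
- **(U3)** $p$ is injective on the neighbours of each $x\notin N$;
- **(U4)** $B\setminus S$ is a forest, each tree of which is joined to $S\setminus N$ by at most one edge.

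The seed plays the part of an ABox, and $N$ that of the nominals.

The *free amalgam over $N$* of structures sharing the substructure $N$ is their union, taken to be disjoint outside $N$ and with no additional edges. We write $A^k_N$ for the free amalgam of $k\le\omega$ copies of $A$.

**Definition 3 (Stability).** A universal sentence $\varphi$ over concept and role names is

- *tree-stable* if it holds in all unfoldings of its models with $N=S=\emptyset$;
- *forest-stable* if it holds in all unfoldings of its models with $N=\emptyset$;
- *apex-stable* if it holds in all unfoldings of $A$ over $N$ whenever $A^\omega_N\models\varphi$.

**Lemma 1.** *The three kinds of stability, union-closure and edge-monotonicity are decidable. Each is inherited by conjunctions, and passes from a role property to its RRAs.*

*Proof.* Let $\varphi$ have $n$ variables. If an unfolding violates $\varphi$, then so does a substructure $X$ with at most $n$ elements. This is an unfolding of $p(X)$ over $N\cap X$ with seed $S\cap X$. The hypotheses of Definition 3 pass to substructures, and $A^\omega_N\models\varphi$ iff $A^n_N\models\varphi$. Hence a finite search decides stability. Failures of the other two conditions likewise show on at most $n$ elements.

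For an RRA $\alpha=\varphi(R_1,\dots,R_l)$, the *$\alpha$-reduct* of a structure interprets $r_i$ as $R_i$ and forgets all other symbols. Taking reducts respects unfoldings, free amalgams and edge deletion. The claim for conjunctions is immediate. ∎

**Example 1.** The following sentences are edge-monotone and stable in all three senses.

(a) Call an equality-free clause over concept and role names *guarded* if the variables of each role atom in its head coincide or occur together in a body atom. Faithful maps send violations of such a clause to violations. Examples are reflexivity, irreflexivity, asymmetry, disjointness and negated conjunctive queries.

(b) A *key* is a clause $\bigwedge_{i=1}^l(r_i(a,b_i)\wedge r_i(a',b_i))\to a\approx a'$ with $l\ge1$. A violation in an unfolding of a model has $pa=pa'$. Thus $a,a'$ are non-adjacent and outside $N$, and (U3) puts every $b_i$ in $N$. Two copies of $pa$ then violate the key in $A^\omega_N$.

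**Example 2.** Transitivity is not tree-stable, as unravelling a transitive triangle shows. The clause
$$r(a,b)\wedge r(b,c)\wedge r(c,a)\wedge s(a,d)\to s(b,d)\vee a\approx b\vee b\approx c\vee c\approx a$$
holds in all forests, so it is tree-stable. It is not forest-stable: take a triangle as the seed and attach $d$ to one corner only.

The property "no $r$-cycle has exactly five distinct elements" is forest-stable, since for $N=\emptyset$ all cycles lie in the seed. It is not apex-stable. Take a symmetric triangle with a pendant vertex $o$, let $N=\{o\}$, and unfold the triangle into a four-vertex path whose ends are both adjacent to $o$.

### 3.2. The Dichotomies

**Theorem 1.** *Let $\Gamma$ be a finite set of union-closed role properties. The following are equivalent:*

1. *every member of $\Gamma$ is forest-stable;*
2. *every satisfiable $\mathcal L(\Gamma)$-KB has a forest model;*
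3. *satisfiability of $\mathcal L(\Gamma)$-KBs is ExpTime-complete;*
4. *satisfiability of $\mathcal L(\Gamma)$-KBs is decidable.*

*Proof.* The main implication is from (4) to (1). An extremal counterexample to stability gives a gadget in which an element with one edge to a prescribed finite configuration must acquire a second edge to it. Finitely many instances of the gadget grow a grid from an ABox, one point at a time. See Appendix A.1–A.3. ∎

In particular, decidability is modular: union-closed properties that are separately decidable over $\mathcal L$ are jointly decidable.

A logic has *Craig interpolation* if, whenever $\mathcal T_1\cup\mathcal T_2\models P_1\sqsubseteq P_2$, there is a concept $I$ such that $\mathcal T_1\cup\mathcal T_2$ entails $P_1\sqsubseteq I$ and $I\sqsubseteq P_2$. Here $I$ may use only concept and role names common to $(\mathcal T_1,P_1)$ and $(\mathcal T_2,P_2)$.

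**Theorem 2.** *Let $\Gamma$ be a finite set of union-closed role properties. The following are equivalent:*

1. *every member of $\Gamma$ is tree-stable;*
2. *every concept satisfiable relative to an $\mathcal L(\Gamma)$-TBox is satisfiable in a tree model of that TBox;*
3. *concept satisfiability relative to $\mathcal L(\Gamma)$-TBoxes is ExpTime-complete;*
4. *this problem is decidable;*
5. *$\mathcal{ALCHIQ}b(\Gamma)$ has Craig interpolation.*

*Proof.* If (1) fails, the gadget closes squares without an ABox. This gives both a grid and an inclusion without an interpolant. If (1) holds, models can be amalgamated into trees. See Appendix A.4. ∎

For the clause displayed in Example 2, TBox reasoning is thus ExpTime-complete, while reasoning with assertions is undecidable.

**Theorem 3.** *Let $\Gamma$ be a finite set of role properties.*

*(a) If all members of $\Gamma$ are edge-monotone, the following are equivalent:*

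1. *every member of $\Gamma$ is apex-stable;*
2. *every query not entailed by an $\mathcal{LO}(\Gamma)$-KB has a countermodel of finite treewidth;*
3. *query entailment in $\mathcal{LO}(\Gamma)$ is decidable;*
4. *satisfiability of $\mathcal{LO}(\Gamma)$-KBs is decidable.*

*(b) Suppose that $\mathcal L$ has Boolean roles and that each member of $\Gamma$ is edge-monotone or equality-free, as every Horn clause is. Then query entailment in $\mathcal{LO}(\Gamma)$ is decidable iff every member of $\Gamma$ is edge-monotone and apex-stable.*

*Proof.* The main implication is from (1) to (2). We rank the elements of a model so that any small set missing a rank has infinitely many copies above that rank. We keep the finitely many elements of low rank and build trees from such copies. See Appendix A.5. ∎

By Example 1(b), query entailment in $\mathcal{ALCHOIQ}b$ with keys is decidable. The procedure is uniform in $\Gamma$, so the length of the keys need not be bounded.

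## 4. Conclusion and Future Work

For the role properties covered by Theorems 1–3, a finite test on each property determines whether the resulting logic is decidable. Properties that are neither union-closed nor edge-monotone remain unclassified for satisfiability. With nominals, satisfiability is classified only for edge-monotone properties. Query entailment with Boolean roles is open for properties that are neither edge-monotone nor equality-free. Theorem 3 also gives no complexity bound.

Our theorems concern the unrestricted use of an axiom. The logic $\mathcal{SROIQ}$ accommodates transitivity by barring the affected roles from number restrictions. It would be useful to know which other unstable properties can be admitted in that way.

## A. Proofs

We use three known results.

- **(F1)** Satisfiability of $\mathcal{ALCHIQ}b$-KBs with $\mathsf{Self}$ is in ExpTime, since this logic is contained in $\mathcal{ZIQ}$ [14]. Concept satisfiability relative to $\mathcal{ALC}$-TBoxes is already ExpTime-hard.
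- **(F2)** It is undecidable whether a finite domino system tiles $\mathbb Z^2$, or equivalently $\mathbb N^2$ [15].
- **(F3)** If every satisfiable member of a class of first-order sentences has a model of finite treewidth, then satisfiability is decidable for that class ([16]; see [17, Theorem 7]).

### A.1. Forest Models

A *covering* is a faithful map that sends the neighbours of each $x$ bijectively onto those of its image. By induction on concepts, $x$ and its image satisfy the same $\mathcal{ALCHIQ}b$-concepts. Concept and role inclusions therefore pass from the target of a covering to its source.

For $\emptyset\neq S\subseteq A$, the *unravelling of $A$ from $S$* consists of the substructure $S$ and all non-backtracking walks $s\,d_1\cdots d_k$ with $s\in S$ and $d_1\notin S$. Each walk is joined to its immediate prefix, with types copied from $A$. The last-element map is a covering, and it makes the unravelling an unfolding over $\emptyset$ with seed $S$. If $S$ is a singleton, the unravelling is a tree and is also an unfolding with empty seed.

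**Lemma 2.** *For a fixed finite set $\Gamma$ of union-closed properties, existence of a forest model for an $\mathcal{ALCHIQ}b(\Gamma)$-KB $\mathcal K$ is decidable in exponential time.*

*Proof.* Enumerate the exponentially many choices of a quotient $S$ of the individuals, with roles on it, that satisfy the role and (in)equality assertions. Assert the role atoms of $S$ and the distinctness of its elements.

Let $c$ be a fresh role. For $s\in S$ and each role $R$ over the names of $\mathcal K$, let $d$ be the number of $R$-successors of $s$ in $S$, and put $R'=R\sqcap\neg c\sqcap\neg c^-$. Add
$$s:\forall c^-.\bot,\qquad s:(\leqslant d\,(R\sqcap\neg c).\top),\qquad \top\sqsubseteq(\leqslant1\,c^-.\top),$$
$$\exists c^-.\top\sqsubseteq(\leqslant0\,R'.\top)\sqcup\big(\exists R.\mathsf{Self}\sqcap(\leqslant1\,R'.\top)\big).$$
In any model, $S$ and its $c$-descendants are closed under neighbours. They form a forest interpretation over $S$ with child relation $c$. Conversely, every such interpretation satisfies these axioms.

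Let $n$ bound the number of variables in $\Gamma$, and let $\alpha=\varphi(\vec R)$ be an RRA of $\mathcal K$. A *pattern* is a rooted tree over $r_1,\dots,r_l$ with at most $n$ vertices. There are constantly many patterns. Suppose the root of a pattern $T$ has subtrees $T_i$, attached by edges of types $\tau_i$. Read each $\tau_i$ as a safe Boolean combination of the roles $\vec R$ and their inverses. Let $\theta$ describe the loops of the root using $\mathsf{Self}$. Define $H_{\alpha,T}$ as the conjunction of $\theta$ and all concepts
$$\Big(\geqslant|K|\ (c\sqcap\tau).\bigsqcup_{i\in K}H_{\alpha,T_i}\Big),$$
where $K$ is a nonempty set of indices with common type $\tau$. By Hall's theorem and induction, $H_{\alpha,T}$ holds at $x$ iff a copy of $T$ descends from $x$ in the $\alpha$-reduct.

If $\alpha$ fails, union-closure gives a connected violating substructure of the $\alpha$-reduct with at most $n$ elements. Either this is a pattern, or it consists of at most $n$ elements of $S$ with a pattern descending from each.

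Exclude the first case by adding $H_{\alpha,T}\sqsubseteq\bot$ whenever $T\not\models\varphi$. For the second, enumerate the truth values of the polynomially many assertions $s:H_{\alpha,T}$. Discard the choices that produce a violation, and add each remaining choice to the KB in turn. The RRAs can now be dropped. This leaves exponentially many KBs of polynomial size, to which (F1) applies. ∎

### A.2. Gadgets

Let $G$ be a finite structure over $r_1,\dots,r_l$ and let $E\subseteq G$. A *colouring* of a structure $D\supseteq E$ is a homomorphism $\pi:D\to G$, with $\pi^{-1}(z)=\{z\}$ for $z\in E$, such that:

- **(C1)** $\mathrm{tp}(d,d')=\mathrm{tp}(\pi d,\pi d')$ whenever $d=d'$ or $d'\in E$;
- **(C2)** for $d\notin E$ and each neighbour $a\notin E$ of $\pi d$, some $d'\in\pi^{-1}(a)$ has $\mathrm{tp}(d,d')=\mathrm{tp}(\pi d,a)$.

**Definition 4 (Gadget).** A *gadget* for $\varphi$ consists of a finite $G$, sets $E\subseteq S\subseteq G$, an element $u\in G\setminus S$, and distinct neighbours $x,y\in S\setminus E$ of $u$. We require $G^\omega_E\models\varphi$ and the following property. Suppose $D\models\varphi$ has a colouring $\pi$, and $\sigma:S\to D$ is an embedding with $\pi\sigma=\mathrm{id}$. Then every $u'\in\pi^{-1}(u)$ with $\mathrm{tp}(\sigma x,u')=\mathrm{tp}(x,u)$ is a neighbour of $\sigma y$.

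**Lemma 3.** *Let $\varphi$ be a role property.*

*(a) If $\varphi$ is not apex-stable, it has a gadget.*

*(b) If $\varphi$ is union-closed and not forest-stable, it has a gadget with $E=\emptyset$.*

*(c) If $\varphi$ is union-closed and not tree-stable, it has a gadget with $E=\emptyset$ in which $S$ is a tree.*

*Proof.* Let $\varphi$ have $n$ variables. Take a finite unfolding $B\not\models\varphi$ of a finite $A$ over $N$, with seed $S_0$, where $A^\omega_N\models\varphi$. In (b) and (c) we have $N=\emptyset$. In (c), union-closure lets us take $B$ to be a single tree.

We may assume that every tree of $B\setminus S_0$ is joined to $S_0\setminus N$. Otherwise replace $A$ by some $A^k_N$, send each unjoined tree into its own copy of $A$, and add one of its vertices to the seed. Every element outside $S_0$ now has a parent. In (c), $S_0$ has become a singleton.

*An extremal image.* A *candidate* is a structure $A'$ with a surjection $B\to A'$ that makes $B$ an unfolding over $N$ with seed $S_0$. There are finitely many candidates up to isomorphism. Call one *good* if $(A')^\omega_N\models\varphi$, and *bad* otherwise. The image of $B$ in $A$ is good. From now on, let $p:B\to A$ be a good candidate with the most elements and, subject to that, the fewest edges.

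*The parameters.* We choose a finite $E\supseteq N$ with the following property:

$(*)$ A candidate is good if its free amalgam with $E$ over $N$ satisfies $\varphi$.

In (b) and (c), $E=\emptyset$ works by union-closure. In (a), take a longest list of bad candidates whose free amalgam with $A^\omega_N$ satisfies $\varphi$. A longest list exists because each bad candidate can occur fewer than $n$ times. Let $E$ be the free amalgam of this list and $A^n_N$. Any $n$ elements meet at most $n$ copies of $A$ outside $N$, so a counterexample to $(*)$ would extend the list.

Let $G$ be the free amalgam of $A$ and $E$ over $N$. Then $G^\omega_E\models\varphi$.

*The distinguished elements.* Add the elements of $B\setminus S_0$ to $S_0$ one at a time, parents first. The map $p$ is an embedding on $S_0$. It is not an embedding on $B$, because $A\models\varphi$. Let $S_1$ be the last set on which it is an embedding, let $b$ be the next element, and let $x$ be the parent of $b$. Identify $S_1$ with its image, and put $u=p(b)$.

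If $u\in S_1$, then $u$ and $b$ are distinct neighbours of $x$ in $B$ with the same image, contrary to (U3). Hence $p$ is injective on $S_1\cup\{b\}$. By (U2), it can fail to be an embedding only because $u$ has a neighbour $y\in S_1\setminus N$ other than $x$. Put $S=S_1\cup E$. In (c) this is a tree.

*The gadget property.* Let $D,\pi,\sigma,u'$ be as in Definition 4. Define $\tilde p:B\to D$ to agree with $\sigma$ on $S_1$ and to send $b$ to $u'$. Extend it down the trees by (C2), so that $\pi\tilde p=p$.

The map $\tilde p$ is faithful, preserves types to $N$ by (C1), and inherits (U3) from $p$. So the substructure $A'$ induced on its image is a candidate. By (C1), $A'\cup E$ is a free amalgam over $N$. It satisfies $\varphi$ as a substructure of $D$, so $A'$ is good by $(*)$.

The homomorphism $\pi:A'\to A$ is onto. Since $|A|$ is maximal, it is bijective. Since the number of edges of $A$ is minimal, every edge of $A$ comes from an edge of $A'$. In particular, $u'$ and $\sigma y$ are neighbours. ∎

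### A.3. Grids

Fix a gadget for $\varphi$ and a domino system. Let $k=|G\setminus E|$ and $\Lambda=(k+1)\mathbb Z^2$. A *box* is a translate of $\{0,\dots,k\}^2$ in $\mathbb Z^2$. Distinct points of a box are incongruent modulo $\Lambda$. A *placement* is an injection $e$ of $G\setminus E$ into a box.

We use the following symbols:

- a concept name $P_v$ for each point $v$;
- a role $f_{vw}$ for distinct points $v,w$ of a box, with $f_{wv}=f_{vw}^-$;
- role names $r^e_1,\dots,r^e_l$ for each placement $e$;
- a nominal $\{o_z\}$ for each $z\in E$, and a concept name $T_t$ for each tile $t$.

Points, pairs and placements that differ by a translation in $\Lambda$ index the same symbol, so there are finitely many symbols. For a given $e$, write $Q_a=P_{e(a)}$ if $a\notin E$, and $Q_a=\{o_a\}$ if $a\in E$.

The TBox $\mathcal T$ has four groups of axioms.

**(A1)** The distinct concepts $P_v$ and $\{o_z\}$ are pairwise disjoint, and $P_v\sqsubseteq\exists f_{vw}.P_w$.

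**(A2)** For each $e$, include $\varphi(r^e_1,\dots,r^e_l)$. For all $a,a'\in G$ and $R\in\{r_i,r_i^-\mid i\le l\}$, include $Q_a\sqsubseteq\forall R^e.\neg Q_{a'}$ if $R\notin\mathrm{tp}(a,a')$. If $R\in\mathrm{tp}(a,a')$, include

- $Q_a\sqsubseteq\exists R^e.\mathsf{Self}$ when $a=a'$;
- $Q_a\sqsubseteq\exists R^e.Q_{a'}$ when $a'\in E$;
- $f_{e(a)e(a')}\sqsubseteq R^e$ when $a,a'$ are distinct and outside $E$.

**(A3)** For each $e$ and $R\in\mathrm{tp}(y,u)$, include $Q_y\sqsubseteq(\leqslant d\,R^e.\top)$, where $d$ is the number of $R$-successors of $y$ in $G$. If $\mathcal L$ lacks counting, include instead $R^e\sqsubseteq f_{e(y)e(u)}\sqcup g$ and $Q_y\sqsubseteq\forall g.\neg Q_u$, with $g$ fresh.

**(A4)** Include $P_v\sqsubseteq\bigsqcup_tT_t$. If $w$ is the right or upper neighbour of $v$, and the tiles $t,t'$ are incompatible in that direction, include $T_t\sqsubseteq\forall f_{vw}.\neg T_{t'}$.

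A partial map $h$ from $\mathbb Z^2$ to a model is always required to satisfy $h(v)\in P_v$. It *respects* a pair $v,w$ if $(hv,hw)\in f_{vw}$.

**Lemma 4.** *(a) If the domino system tiles $\mathbb Z^2$, then $\mathcal T$ has a model on $\mathbb Z^2\cup E$ in which $P_v$ and $f_{vw}$ consist of the $\Lambda$-translates of $v$ and $(v,w)$.*

*(b) In any model of $\mathcal T$, suppose that $h$ is defined on $e(S\setminus E)\cup\{e(u)\}$. If it respects the images under $e$ of the edge $xu$ and of all edges of $S\setminus E$, then it respects $e(y),e(u)$.*

*Proof.* (a) Interpret the $T_t$ by the tiling. For each $e$, put a copy of $G\setminus E$ on every $\Lambda$-translate of $e$. Infinitely many points remain, and we divide them arbitrarily into further copies. Interpret the $r_i^e$ by the resulting copy of $G^\omega_E$, which satisfies $\varphi$. If $g$ is used, interpret it as $R^e\setminus f_{e(y)e(u)}$. Each element of $Q_a$ plays the part of $a$ in its copy, so all axioms hold.

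(b) Let $D=\bigcup_aQ_a$, with the roles $r_i^e$. By (A1) and (A2), $D\models\varphi$, and sending $Q_a$ to $a$ is a colouring. Also by (A2), the map $he$, extended by the identity on $E$, embeds $S$ and preserves the type of $(x,u)$. The gadget property gives $(he(y),he(u))\in R^e$ for some $R\in\mathrm{tp}(y,u)$.

With the Boolean form of (A3), we are done. Consider the counting form. The element $he(y)$ has $R^e$-successors of $d$ different colours, so it has exactly one in $Q_u$. That one is the $f_{e(y)e(u)}$-successor supplied by (A1). ∎

Let $\mathcal K$ extend $\mathcal T$ by the assertions $a_v:P_v$ and $f_{vw}(a_v,a_w)$ for all distinct $v,w\in\{0,\dots,k\}^2$.

**Lemma 5.** *$\mathcal K$ is satisfiable iff the domino system tiles the plane.*

*Proof.* One direction is Lemma 4(a). For the other, take a model of $\mathcal K$. We build a map $h$ on $\mathbb N^2$ that respects all pairs lying in a common box. By (A4), this yields a tiling.

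The assertions define $h$ on the initial box. Suppose $h$ is defined on a rectangle containing that box, and on part of the column immediately to its right. Let $w$ be a further point of that column, and let $v$ be its left neighbour. By (A1), choose $h(w)$ so that $h$ respects $v,w$.

Let $v'$ be any other previously defined point sharing a box with $w$. There is a box containing $w,v,v'$ whose first $k$ columns lie in the rectangle. Choose a placement in it with $e(u)=w$, $e(x)=v$ and $e(y)=v'$, and with all other values in the rectangle. By Lemma 4(b), $h$ respects $v',w$.

We can thus add a column and, symmetrically, a row. Alternating the two covers $\mathbb N^2$. ∎

**Proof of Theorem 1.** For (1)⇒(2), unravel a model from its named elements. The RRAs survive by Lemma 1, and all other axioms survive because the seed is kept and the map is a covering. Lemma 2 and (F1) give (2)⇒(3), and (3)⇒(4) is trivial. If (1) fails, Lemma 3(b) gives a gadget with $E=\emptyset$, so $\mathcal K$ uses no nominals. Lemma 5 and (F2) then refute (4). ∎

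### A.4. Terminological Reasoning and Interpolation

**Proof of Theorem 2.** Unravelling from one element gives (1)⇒(2). Lemma 2, applied to a TBox with one assertion $a:P$, gives (2)⇒(3). The implication (3)⇒(4) is trivial.

*If (1) fails, so does (4).* Build $\mathcal T$ from the gadget of Lemma 3(c). In a model of $\mathcal T$, call $d_0,\dots,d_j$ an *$f$-path* if $d_i\in P_{v_i}$ and $(d_i,d_{i+1})\in f_{v_iv_{i+1}}$, for distinct points $v_i$ of one box. The path *closes* if $(d_0,d_j)\in f_{v_0v_j}$.

Let $\ell\ge2$ be the length of the path that runs from $y$ to $x$ in the tree $S$ and then to $u$. Every $f$-path of length $\ell$ closes. To see this, place $y,\dots,x,u$ on its points, extend $h$ over the rest of the tree $S$ by (A1), and apply Lemma 4(b).

It follows that every $f$-path $d_0d_1d_2d_3$ closes. Attach to $d_2$ an $f$-path of length $\ell-2$ over unused points of the box, ending in $z$. The path $d_0d_1d_2\cdots z$ has length $\ell$ and closes. Hence $d_0z\cdots d_2d_3$ is an $f$-path of length $\ell$, and it closes too.

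Suppose $P_{(0,0)}$ is nonempty. By (A1), choose $h$ along the bottom row of $\mathbb N^2$ and then up each column. Closing unit squares row by row shows that $h$ respects all horizontal steps, so (A4) gives a tiling. With Lemma 4(a), this reduces the domino problem to satisfiability of $P_{(0,0)}$.

*If (1) fails, so does (5).* Use a single tile compatible with itself, and the counting form of (A3). Let $v_0,\dots,v_3$ run around a unit square, with indices modulo 4. Let $\mathcal T_1$ extend $\mathcal T$ by $f_{v_iv_{i+1}}\sqsubseteq s_i$ for fresh roles $s_i$, and let $\mathcal T_2=\emptyset$. For a fresh concept name $C$,
$$\mathcal T_1\models P_{v_0}\sqsubseteq\neg C\sqcup\exists s_0.\exists s_1.\exists s_2.\exists s_3.C.$$
An interpolant could use only the $s_i$.

Take the model of Lemma 4(a), with $s_i=f_{v_iv_{i+1}}$. Add a disjoint two-way infinite path labelled periodically by $s_0s_1s_2s_3$. On this path leave all $P_v$ and $f_{vw}$ empty, and interpret each tuple $\vec r^{\,e}$ by dividing the new elements into copies of $G$. Let $C$ hold only at one new element $d$ with an outgoing $s_0$-edge. The result is a model of $\mathcal T_1$.

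With respect to the $s_i$, the path covers the square. So an interpolant, being true at $v_0$, would be true at $d$. But the right-hand concept is false at $d$.

*(1) implies (5).* We follow the standard amalgamation method (cf. [18]). Let $\Sigma_i$ be the signature of $(\mathcal T_i,P_i)$ and put $\Sigma=\Sigma_1\cap\Sigma_2$. Write $d\sim d'$ if $d$ and $d'$ satisfy the same $\Sigma$-concepts.

Suppose there is no interpolant. By compactness and union-closure, some model $M$ of $\mathcal T_1\cup\mathcal T_2$ has elements $d_1\sim d_2$ with $d_1\in P_1$ and $d_2\notin P_2$. We may take $M$ to be countable and recursively saturated.

Fix an edge type $\tau$ over $\Sigma$. For a $\Sigma$-concept $P$, the number of $\tau$-neighbours of $d$ in $P$ is determined in $\mathbb N\cup\{\infty\}$ by the $\sim$-class of $d$. Here $\mathsf{Self}$ lets us discount $d$ itself. By recursive saturation, the number of $\tau$-neighbours in the class of an element $e$ is the minimum of these numbers over all $P$ true at $e$. Thus, if $d\sim d'$, there is a bijection between their $\Sigma$-neighbours that preserves $\sim$ and edge types over $\Sigma$. It can be chosen to contain any one prescribed compatible pair.

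Build a tree whose nodes are labelled by pairs $d\sim d'$, starting from $(d_1,d_2)$. A node $(d,d')$ takes its $\Sigma_1$-concept names and loops from $d$, and its $\Sigma_2$-concept names and loops from $d'$. It receives the following neighbours:

- a node $(e,e')$ for each pair in the bijection, joined by the $\Sigma_1$-roles of $(d,e)$ and the $\Sigma_2$-roles of $(d',e')$;
- a node $(e,e)$ for each $\Sigma_1$-neighbour $e$ of $d$ that is not a $\Sigma$-neighbour, joined by the $\Sigma_1$-roles of $(d,e)$ only;
- the corresponding nodes for $d'$ and $\Sigma_2$.

At a non-root node, the parent takes the place of the neighbour that would reverse the incoming edge. If that edge is of the first kind, we choose the bijection to contain the parent's label.

The $i$-th projection is a covering of $\Sigma_i$-reducts, and its source is a forest. By tree-stability, the tree satisfies both $\mathcal T_i$. Its root satisfies $P_1\sqcap\neg P_2$, so $\mathcal T_1\cup\mathcal T_2\not\models P_1\sqsubseteq P_2$. ∎

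### A.5. Nominals

In the next two lemmas, $\Phi$ is an edge-monotone, apex-stable universal sentence with at most $n$ variables, where $n\ge2$. By edge-monotonicity, $\Phi$ holds in every structure that has an injective faithful map into a model of $\Phi$.

**Lemma 6.** *Let $N\subseteq S\subseteq B$, and let $\kappa:B\to A$ be faithful and satisfy (U3) and (U4). Suppose that:*

- *$\kappa$ is injective on $S$, and $\kappa^{-1}(\kappa N)=N$;*
- *no element of $B\setminus S$ with a neighbour in $S\setminus N$ is mapped into $\kappa S$.*

*If $A^n_{\kappa N}\models\Phi$, then $B\models\Phi$.*

*Proof.* Identify $S$ with $\kappa S$. Add to $B$ all missing edges of $A$ within $S$. For $z\in N$, give each pair $(v,z)$ the type of $(\kappa v,z)$. The two hypotheses ensure that (U3) still holds, and (U4) is unaffected. The result is an unfolding, so it satisfies $\Phi$. Now delete the added edges. ∎

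A *witness axiom* has the form $\exists x\,C(x)$ or $\forall x\,(C(x)\to\exists y\,R(x,y))$.

**Lemma 7.** *If $\Phi$ and finitely many witness axioms have a model, then they have a model that becomes a forest after finitely many elements are removed.*

The idea of replacing parts of a model that would create new nominals by parts that recur infinitely often is due to Rudolph and Glimm [13]. We implement it by a rank argument, which also handles inequalities in the forbidden configurations.

*Proof.* Let $M$ be a model, over the finite signature of the axioms. For each element, fix a *witness* for each applicable axiom of the second form. Let $\beta$ be the number of these axioms, and put $J=(\beta+1)^n$ and $m=n^{J+2}$.

**Step 1: ranks.** We define finite sets $N_0\subseteq N_1\subseteq\cdots$. Let $N_0\neq\emptyset$ contain a witness for every axiom $\exists x\,C(x)$.

Given $N_{g-1}$, consider the tuples of at most $m$ distinct elements outside it. They realize finitely many quantifier-free types over $N_{g-1}$. For each type that has no infinite family of pairwise disjoint realizations, choose a maximal disjoint family. Add all entries of these families to $N_{g-1}$ to obtain $N_g$.

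The *rank* of an element is the least $g$ for which it lies in $N_g$, or $\infty$ if there is none. Every realization of one of the types just treated contains an element of rank $g$. Hence:

**(R)** If $|Y|\le m$ and no element of $Y\subseteq M$ has rank $g\ge1$, there is an infinite sequence of embeddings $Y\to M$ that fix the elements of rank below $g$ and have pairwise disjoint images on the rest.

Split the first positive integers into consecutive intervals $I_0<\dots<I_{J+1}$, each of length $n+1$. The *core* $Z$ is the finite set of elements whose rank is below $I_{J+1}$. Since each $N_g$ is finite, we may require in (R) that the elements of rank above $g$ are sent to ranks above $I_{J+1}$.

**Step 2: the new model.** We build $B$ from the substructure $Z$ by attaching finite *blocks* to *anchors*. Every vertex $v$ has a representative $\hat v\in M$. The first anchors are the core elements, with $\hat z=z$.

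Let $a$ be an anchor, and let $W$ consist of the elements reachable from $\hat a$ in at most $n$ witness steps. Since $|W|\le J$, the ranks in $W$ miss some $I_j$ with $j\le J$. Fix such a $j$ and call it the *level* of the block. Call an element of $W$ *low* or *high* according as its rank is below or above $I_j$. Low elements lie in $Z$. By (R), there is an embedding $\iota:W\to M$ that fixes the low elements and sends the high ones above $I_{J+1}$.

Put $d_0=\hat a$. The block consists of the vertices $v=(a;d_1,\dots,d_k)$, with $1\le k\le n$, such that:

- each $d_i$ is a high witness of $d_{i-1}$, different from $d_{i-1}$ and $d_{i-2}$;
- $d_1\notin Z$.

Here $d_{-1}$ is the representative of the parent of $a$, and is omitted if $a\in Z$.

Put $p(v)=d_k$ and $\hat v=\iota(d_k)$. Give $v$ the concept names and loops of $d_k$. Its parent is its immediate prefix, or $a$ when $k=1$, and the edge from the parent has type $\mathrm{tp}(d_{k-1},d_k)$. We also add edges to the core, called *links*.

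- If $k<n$, link $v$ to each low witness $z\ne d_{k-1}$ of $d_k$, with type $\mathrm{tp}(d_k,z)$.
- If $k=n$, link $v$ to each witness $z\in Z$ of $\hat v$, with type $\mathrm{tp}(\hat v,z)$. Such a vertex $v$ becomes a new anchor.

Repeat this for every anchor. Then $B\setminus Z$ is a forest. The witness axioms hold, since each required witness is supplied by a loop, a core edge, the parent, a link or a child.

It remains to prove $X\models\Phi$ for every substructure $X\subseteq B$ with $|X|\le n$.

**Step 3: mapping $X$ to $M$.** Call a non-core vertex $v\in X$ *attached* if the whole tree path from the anchor of its block to $v$ lies in $X$. A non-core anchor is never attached, as its path has $n+1$ vertices. A parent and child in $X$ that belong to the same block are either both attached or both unattached.

Put $\mu(v)=p(v)$ for attached $v$, and $\mu(v)=\hat v$ for all other $v\in X$. The map $\mu$ is faithful, for the following reasons. Edges within a block are mapped by $p$ or by $\iota p$. An edge from an anchor to its child is mapped to $(d_0,d_1)$. Links of non-anchors end in low elements, which $\iota$ fixes. Links of anchors are copied from their representatives.

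The conditions on the $d_i$ make $\mu$ injective on the neighbours of each non-core vertex, and on the children of each core vertex.

Give each $v\in X$ the rank of $\mu(v)$. For $0\le j\le J+1$, choose $g_j\in I_j$ that is not a rank in $X$. The *index* of a non-core vertex is the level of its block if it is attached, and $J+1$ otherwise. The construction gives:

**(I1)** A vertex of index $j$ has rank above $g_j$, and its links end at ranks below $g_j$.

**(I2)** Suppose that $v$ and its parent lie in $X$. Either they have the same index, or $\mu(v)\notin Z$ and the parent is a core vertex or has index $J+1$.

**Step 4: a chain of quotients.** For $j\le J+1$, obtain $X_j$ from $X$ by identifying vertices that have the same $\mu$-image and rank below $g_j$. Obtain $X_{J+2}$ by identifying all vertices with the same image. The edges of a quotient are the images of the edges of $X$, which is consistent because $\mu$ is faithful. By (I1), $X_0=X$.

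Fix $j\le J+1$ and let $\kappa:X_j\to X_{j+1}$ be the quotient map. It is faithful. Let $N$ consist of the elements of $X_j$ of rank below $g_j$. Let $S$ consist of $N$, the core vertices and the vertices of index above $j$. We check the structural hypotheses of Lemma 6.

Since $\kappa$ preserves ranks, $\kappa^{-1}(\kappa N)=N$. Distinct elements among $N$ and the core vertices have distinct $\mu$-images. Vertices of index above $j$ have rank above $g_{j+1}$, so $\kappa$ identifies them with nothing. Thus $\kappa$ is injective on $S$.

Let $v\notin S$ be a neighbour of $s\in S\setminus N$. Then $v$ is a non-core vertex of index at most $j$. By (I1), the edge is not a link. By (I2), $v$ is not the parent of $s$. So $v$ is a child of $s$, which proves (U4).

For this $v$, (I2) also gives $\mu(v)\notin Z$. Hence $\kappa$ identifies $v$ with no core vertex. By the preceding observations on $N$ and on vertices of index above $j$, it follows that $\kappa(v)\notin\kappa S$.

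Finally, (U3) holds at non-core vertices, because $\mu$ factors through $\kappa$. At a core vertex outside $N$, the neighbours in $S$ have distinct images in $\kappa S$. The other neighbours are children, and have distinct images outside $\kappa S$.

**Step 5: supplying the amalgams.** For each quotient $Y$, put $Y[0]=Y$. Let $Y[j+1]$ be the free amalgam of $n$ copies of $Y[j]$ over its elements of rank below $g_j$. Copies keep their ranks.

Explicitly, an element of $Y[j]$ is an element $v$ of $Y$ together with a coordinate in $\{1,\dots,n\}$ for each $i<j$ such that $g_i$ is below the rank of $v$. Copies of neighbours are joined iff their common coordinates agree. In particular, the order of the amalgamations does not matter.

We prove $X_j[j]\models\Phi$ by downward induction on $j$.

For $j=J+2$, the map $\mu$ is injective and faithful on $X_{J+2}$. Apply (R) to its image at $g_{J+1}$, then at $g_J$, and so on down to $g_0$, each time taking the union of $n$ copies. The moved elements land above $I_{J+1}$, so the lower $g_i$ remain unoccupied. Each set to which (R) is applied has at most $n^{J+2}=m$ elements. We obtain an injective faithful map $X_{J+2}[J+2]\to M$, as required.

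Now suppose that $X_{j+1}[j+1]\models\Phi$. Extend $\kappa$ to a map $X_j[j]\to X_{j+1}[j]$ by keeping coordinates, and replace $S$ and $N$ by the sets of all their copies. Above $g_j$, the structure $X_j[j]$ is a disjoint union of copies of $X_j\setminus N$. Each vertex there is joined to exactly one copy of each of its old neighbours. So the hypotheses checked in Step 4 persist.

The free amalgam of $n$ copies of the target over $\kappa N$ is $X_{j+1}[j+1]$. Lemma 6 therefore gives $X_j[j]\models\Phi$.

At $j=0$ we obtain $X\models\Phi$. ∎

**Proof of Theorem 3.** (a) For (1)⇒(2), take a KB and a query. Replace each individual by a fresh singleton concept, and apply the usual structural transformation with fresh concept and role names. An at-least restriction is witnessed by pairwise disjoint fresh subroles. The qualification of an at-most restriction is absorbed into a fresh role. The KB and the negated query then become witness axioms, RRAs, and sentences of three kinds:

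- guarded clauses;
- "$C$ has at most one element";
- "every element of $C$ has at most $k$ $R$-successors".

All three kinds are edge-monotone. The first is apex-stable by Example 1(a). For the second, truth in $A^\omega_N$ forces $C\subseteq N$, so unfolding preserves it. For the third, (U3) deals with elements outside $N$. An element of $C\cap N$ has all its $R$-successors in $N$, since otherwise it would have infinitely many in $A^\omega_N$.

Lemmas 1 and 7 now give (2). The implication (2)⇒(3) is (F3). For (3)⇒(4), a KB is unsatisfiable iff it entails $\exists x\,C(x)$ for a fresh $C$. Lemmas 3(a) and 5, with (F2), give (4)⇒(1).

(b) By (a), it suffices to prove undecidability when some $\varphi\in\Gamma$ is equality-free and not edge-monotone. We simulate role negation, which is known to make query entailment undecidable [19].

Choose a finite $G\models\varphi$ with an edge $xy$ whose deletion violates $\varphi$, and put $E=G\setminus\{x,y\}$. Take concept names $Q_x,Q_y$ and nominals $Q_z=\{o_z\}$ for $z\in E$, and declare them pairwise disjoint. Include the axioms (A2) for a single tuple $r_1,\dots,r_l$, omitting the role inclusions. In any model, every element of $Q_x$ is joined to every element of $Q_y$ by some $r_i$ or $r_i^-$. Otherwise these two elements and $E$ would form a copy of $G$ without the edge $xy$.

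Add $r_i\sqsubseteq t$ and $r_i^-\sqsubseteq t$ for all $i$, together with
$$t\sqsubseteq\mathit{right}\sqcup\mathit{other},\qquad a:Q_x,\qquad Q_x\sqsubseteq\exists\mathit{right}.Q_y\sqcap\exists\mathit{up}.Q_y.$$
Add also the last inclusion with $x$ and $y$ exchanged, and tiling axioms on $Q_x\sqcup Q_y$ along $\mathit{right}$ and $\mathit{up}$. Consider the query
$$\exists v_1v_2v_3v_4\,\big(\mathit{right}(v_1,v_2)\wedge\mathit{up}(v_1,v_3)\wedge\mathit{up}(v_2,v_4)\wedge\mathit{other}(v_3,v_4)\big).$$

In a countermodel, choose a bottom row and then columns, alternating between $Q_x$ and $Q_y$. Horizontally consecutive elements are $t$-related. Since the query fails, induction on rows shows that they are $\mathit{right}$-related. This gives a tiling of $\mathbb N^2$.

Conversely, given a tiling, colour $\mathbb Z^2$ with $x$ and $y$ like a chessboard. Pull the $r_i$ back along the resulting map $\mathbb Z^2\cup E\to G$. The result satisfies $\varphi$, because $\varphi$ is equality-free, and it satisfies the other axioms taken from (A2). Interpret $\mathit{right}$ and $\mathit{up}$ as usual, $t$ as the full relation, and $\mathit{other}$ as the complement of $\mathit{right}$. This is a countermodel, so (F2) gives undecidability. ∎
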